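# CHOOSING THE WINDOW WIDTH OF SAMPLE MOMENTS INTEGRATING NORMAL KERNEL ESTIMATORS IN THE UNIFORM METRIC

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** We study the sample moments integrating normal kernel estimator of a uniformly continuous density on $\mathbb R^k$. For each $\varepsilon>0$ we give a data-driven window width with the following property. If the density is not normal and some sequence of window widths is uniformly consistent, then almost surely the uniform error is eventually at most $5+\varepsilon$ times that of the best window width for the sample at hand. If the density is normal, the rule eventually returns the maximum likelihood estimate. Consistent window widths always exist for $k=1$, and for $k\ge2$ they exist if $E(|x|^{k-1}\log^+|x|)^{2/(k+1)}<\infty$. This condition is also necessary when $k-1$ linearly independent combinations of the coordinates have finite variance. For the ordinary normal kernel estimator the factor $5+\varepsilon$ holds for every uniformly continuous density.

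## 1. INTRODUCTION

Bierens (1983) introduced the Sample Moments Integrating Normal Kernel (SMINK) estimator, a normal mixture whose mean and variance matrix are those of the sample. His main density result, Theorem 5, concerns a window width that minimizes an estimate of the integrated square error above a prescribed lower bound. It states that the resulting estimator is uniformly consistent in probability if the second moments are finite. He regards the uniform metric as the right criterion, but sets it aside as hard to apply. His theorem therefore does not say how far the selected window is from the best one, nor whether second moments are needed. We address both questions.

For ordinary kernel estimators the first question has classical answers in two other metrics. Stone (1984) showed that cross-validation attains asymptotically the smallest integrated square error if the density and its marginals are bounded. Devroye and Lugosi (1996) attained the smallest expected $L_1$ error up to a factor 3 for every density.

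In the uniform metric, Silverman (1978) gave a graphical method for smooth densities, and Einmahl and Mason (2005) proved consistency uniformly in the window width. Adaptive rates and oracle inequalities were obtained by Giné and Nickl (2010), Lepski (2013) and Maillard (2025), and in the white noise model by Goldenshluger and Lepski (2009). These inequalities compare the error of the selected estimator with an approximation error plus an upper bound for the random error. We are not aware of a rule that was known to come within a numerical constant of the *actual* error of the best window, for every uniformly continuous density.

Our rule is a variant of the comparison of doubly smoothed estimators due to Goldenshluger and Lepski (2009). For positive kernels they also have a factor 5, but it multiplies the upper bound just mentioned. Our threshold is the exact size of the random error, which is known for non-random windows (Giné and Guillou, 2002). Two further steps are needed here:

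- The threshold must remain valid when the kernel is shaped by a sample variance matrix that may diverge.
- No window, however it depends on the sample, may have a total error appreciably below the threshold.

Section 2 defines the rule and proves the factor $5+\varepsilon$. Section 3 gives a necessary and sufficient condition for uniform consistency and the resulting moment condition. It also strengthens Bierens' theorem for his own criterion and treats ordinary kernel estimators. Section 4 contains an example. We do not claim that the constant 5 is the smallest possible, and we do not treat regression.

## 2. THE WINDOW WIDTH OF A SMINK DENSITY ESTIMATOR

**2.1. *The estimator.*** Let $x_1,x_2,\ldots$ be i.i.d. in $\mathbb R^k$ with distribution $P$ and **uniformly continuous density** $h$. Nothing else is assumed unless stated. We write $\|\cdot\|$ for the supremum norm and put $M=\|h\|$. Let $P_n$ be the empirical distribution, $\bar x$ the sample mean and $V_n$ the sample variance matrix with divisor $n$. For $n>k$ this matrix is a.s. nonsingular. Its determinant is $|V_n|$ and its largest eigenvalue is $\lambda_n$. The $N(0,H)$ density is $\phi_H$, and symmetric matrices are ordered in the positive semidefinite sense.

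For $\gamma\in(0,1]$ put
$$\rho=\sqrt{1-\gamma^2},\qquad a=(1-\rho)\bar x,\qquad w=\gamma\sqrt{\lambda_n}.$$
The SMINK estimator is
$$\tilde h_n(x|\gamma)=\frac1n\sum_{j=1}^n\phi_{\gamma^2V_n}(x-\rho x_j-a).\tag{2.1}$$
It is a density with mean $\bar x$ and variance matrix $V_n$, and $w$ is the largest standard deviation of its kernel. Our loss and our benchmark are
$$e_n(\gamma)=\|\tilde h_n(\cdot|\gamma)-h\|,\qquad e_n^*=\min_{0<\gamma\le1}e_n(\gamma).$$
Thus $e_n^*$ is the error of the window one would choose knowing both the sample and $h$.

Uniform continuity cannot be weakened. Each function (2.1) is continuous and vanishes at infinity, and so does every uniform limit of such functions. For a density these two properties are equivalent to uniform continuity (compare Schuster, 1969). The word "continuous" in Bierens' theorems has to be read in this sense.

Let $T_\gamma$ be the linear operator that maps the distribution of $Y$ to the density of $\rho Y+a+\gamma V_n^{1/2}Z$, where $Z$ is an independent standard normal vector. Then $\tilde h_n(\cdot|\gamma)=T_\gamma P_n$. Composing two such operators multiplies their values of $\rho$, so they commute. For $\gamma<1$ and any finite signed measure $\mu$,
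$$T_\gamma\mu(x)=\rho^{-k}(\phi_{H_\gamma}*\mu)\big((x-a)/\rho\big),\qquad H_\gamma=\gamma^2V_n/\rho^2 .\tag{2.2}$$
The height of the kernel in (2.2) is
$$b(\gamma)=\|\phi_{H_\gamma}\|=(2\pi)^{-k/2}\rho^k w^{-k}K_n,\qquad K_n=\lambda_n^{k/2}/|V_n|^{1/2}\ge1,\tag{2.3}$$
and we put $b(1)=0$. The number $K_n$ measures how elongated the kernel is.

**2.2. *Which window width for the uniform metric?*** Fix $\kappa>1$. Put
$$t_n=3(k+1)\sqrt{\frac{\log n}{n}},\qquad s_n(b)=\Big(\frac{2^{1-k/2}M\,b\log b}{n}\Big)^{1/2}\quad(b\ge1).$$
Let $\hat s_n$ be $s_n$ with $M$ replaced by the estimate $M_n=\|\phi_{n^{-1/k}I}*P_n\|$. The threshold is
$$\sigma_n(\gamma)=\kappa\,\hat s_n(\beta)+2\beta t_n^2,\qquad \beta=\max\{b(\gamma),n^{1/10}\}.\tag{2.4}$$
We smooth both the candidate and the data, and record by how much they differ beyond the threshold:
$$R_n(\gamma)=\sup_{0<\gamma'<1}\Big\{\big\|\phi_{H_{\gamma'}}*\big(\tilde h_n(\cdot|\gamma)-P_n\big)\big\|-\sigma_n(\gamma')\Big\}_+ .\tag{2.5}$$
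The selected window width is
$$\hat\gamma_n=\text{the largest minimizer over }(0,1]\text{ of }\ Q_n(\gamma)=R_n(\gamma)+\sigma_n(\gamma).\tag{2.6}$$

The observations are a.s. distinct, so $\|\phi_{H_{\gamma'}}*P_n\|\sim b(\gamma')/n$ as $\gamma'\to0$, and (2.5) is finite. The function $Q_n$ is continuous and tends to infinity as $\gamma\to0$. Hence $\hat\gamma_n$ exists, and no lower bound on the window is needed.

**2.3. *Comparison with the best window width.*** We need three lemmas. The first excludes wide windows unless $h$ is normal.

**Lemma 1:** *With probability one there are $c,C>0$ such that the following holds for all large $n$ and all $\gamma\in(0,1]$.*

(i) *$V_n\ge cI$ and $|\bar x|^2\le C\lambda_n$. Consequently $1-\rho\le\gamma^2\le Cw^2$ and $|a|\le Cw^2$.*

(ii) *If $h$ is not normal, then*
$$\|\phi_I*(T_\gamma h-h)\|\ge c\min(1,w^2),\qquad \|\phi_I*(\tilde h_n(\cdot|\gamma)-h)\|\ge c\min(1,w^2)-3t_n .$$

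*Proof:* Appendix.

The second bounds the random error with its exact leading constant, whatever the tails of $h$.

**Lemma 2:** *Let $\delta>0$. Almost surely, for all large $n$ and all $H=\tau V_n$ with $\tau>0$,*
$$\|\phi_H*(P_n-P)\|\le(1+\delta)s_n(\beta)+\tfrac32\beta t_n^2,\qquad\beta=\max\{\|\phi_H\|,n^{1/10}\}.$$

*Proof:* Appendix.

The third shows that neither the bias nor the shrinkage can cancel the random error.

**Lemma 3:** *For each $\delta\in(0,1)$ there is an $\eta>0$ such that, almost surely, for all large $n$,*
$$\|\phi_H*P_n-\rho^kh(\rho\,\cdot+a)\|\ge(1-\delta)\min\{s_n(\|\phi_H\|),\eta\}$$
*simultaneously for all positive definite $H\le\eta I$ with $\|\phi_H\|\ge n^{1/10}$, all $\rho\in[\frac12,1]$ and all $|a|\le1$.*

*Proof:* Appendix.

These lemmas yield the main result.

**Theorem 1:** *Let $h$ be uniformly continuous, and let $\hat\gamma_n$ be given by (2.6) with $\kappa>1$.*

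(i) *If $h$ is not normal, then almost surely on the event $\{e_n^*\to0\}$,*
$$\limsup_{n\to\infty}\frac{\|\tilde h_n(\cdot|\hat\gamma_n)-h\|}{\min_{0<\gamma\le1}\|\tilde h_n(\cdot|\gamma)-h\|}\le3+2\kappa .$$

(ii) *If $h$ is normal, then almost surely $\hat\gamma_n=1$ for all large $n$. The estimator is then the normal maximum likelihood estimator, and $e_n(\hat\gamma_n)=O_p(n^{-1/2})$.*

The choice $\kappa=1+\varepsilon/3$ gives the factor $5+\varepsilon$ in every dimension. Section 3 shows that $e_n^*\to0$ a.s. under Bierens' conditions, and under weaker ones.

*Proof:* By Lemma A of the Appendix, $M_n\to M$ a.s. Since $\kappa>1$, Lemma 2 gives a $c>0$ such that, for all large $n$ and all $\gamma'<1$,
$$\|\phi_{H_{\gamma'}}*(P_n-P)\|\le(1-c)\,\sigma_n(\gamma').\tag{2.7}$$
Convolution with a density does not increase the supremum norm, and $\sigma_n$ is smallest at $1$. Therefore
$$R_n(\gamma)\le\{e_n(\gamma)-c\,\sigma_n(1)\}_+\le e_n(\gamma).\tag{2.8}$$

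If $h$ is normal, the law of the iterated logarithm gives $e_n(1)=O((\log\log n/n)^{1/2})=o(\sigma_n(1))$. Then $R_n(1)=0$ eventually, so $\gamma=1$ minimizes $Q_n$. This proves (ii).

Now let $h$ be non-normal, and suppose that $e_n^*\to0$. Let $\gamma^*$ attain $e_n^*$, and mark the corresponding quantities with a star. By Lemma 1,
$$w^*\to0,\qquad\rho^*\to1,\qquad a^*\to0,\qquad H^*\to0.$$

*Step 1.* We show that
$$\sigma_n(\gamma^*)\le(\kappa+o(1))\,e_n^*.\tag{2.9}$$
If $b^*<n^{1/10}$, then (2.3) gives $w^{*2}\ge cn^{-1/5}$, and Lemma 1 gives $e_n^*\ge cn^{-1/5}$. In this case $\sigma_n(\gamma^*)=O(n^{-9/20}\sqrt{\log n})=o(e_n^*)$.

If $b^*\ge n^{1/10}$, we use (2.2) to write
$$e_n^*=\rho^{*-k}\,\|\phi_{H^*}*P_n-\rho^{*k}h(\rho^*\cdot+a^*)\| .$$
For every $\delta$, Lemma 3 applies eventually. Since $e_n^*\to0$, it gives $s_n(b^*)\le(1+o(1))e_n^*$. Moreover $b^*t_n^2=O(s_n(b^*)^2)=o(e_n^*)$. This proves (2.9).

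From (2.8) and (2.9) we obtain
$$Q_n(\hat\gamma_n)\le Q_n(\gamma^*)\le(1+\kappa+o(1))\,e_n^*.\tag{2.10}$$

*Step 2.* Write $\hat f=\tilde h_n(\cdot|\hat\gamma_n)$ and $f^*=\tilde h_n(\cdot|\gamma^*)$. Eventually $H^*\le I$, and then (2.5) and (2.7) give
$$\|\phi_I*(\hat f-h)\|\le\|\phi_{H^*}*(\hat f-h)\|\le R_n(\hat\gamma_n)+2\sigma_n(\gamma^*)\to0 .$$
Lemma 1 now shows that $\hat\gamma_n\to0$.

*Step 3.* Since the operators commute,
$$\hat f-f^*=T_{\hat\gamma_n}(P_n-f^*)-T_{\gamma^*}(P_n-\hat f).$$
Both values of $\rho$ tend to 1. Hence (2.2) and (2.5) yield
$$\|\hat f-f^*\|\le(1+o(1))\{R_n(\gamma^*)+\sigma_n(\hat\gamma_n)+R_n(\hat\gamma_n)+\sigma_n(\gamma^*)\}\le(2+o(1))\,Q_n(\gamma^*).$$
Apply (2.10) and add $\|f^*-h\|=e_n^*$. Q.E.D.

## 3. UNIFORM CONSISTENCY

**3.1. *A necessary and sufficient condition.*** A consistent kernel must be narrow in every direction, yet cover many more than $\log n$ observations. These two requirements conflict when $V_n$ is too elongated.

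**Theorem 2:** *Let $h$ be uniformly continuous. With probability one the following statements are equivalent:*

(a) $e_n^*\to0$;

(b) $e_n(\hat\gamma_n)\to0$;

(c) $K_n\log n/n\to0$.

*Proof:* If $h$ is normal, all three hold. Otherwise (a) and (b) are equivalent by Theorem 1. Under (a), inequality (2.9) gives $b^*t_n^2\to0$. Since $w^*\to0$ and $\rho^*\to1$, (2.3) then gives (c).

Conversely, $h$ is uniformly continuous and vanishes at infinity. So by (2.2), Lemma 1(i) and Lemma A, along any sequence of windows with $w\to0$,
$$\|T_\gamma h-h\|\to0,\qquad \|T_\gamma(P_n-P)\|=O(d_n^{1/2}+d_n),\quad d_n=\frac{K_n\log n}{nw^k}.\tag{3.1}$$
Under (c), the choice $w=(K_n\log n/n)^{1/(2k)}$ proves (a). Q.E.D.

The same argument gives rates. For $1<\alpha\le2$, we call $h$ Hölder of order $\alpha$ if its gradient is bounded and Hölder of order $\alpha-1$.

**Corollary:** *Let $h$ be Hölder of order $\alpha\in(0,2]$, and let $\|h(r\,\cdot)-h\|=O(|r-1|^{\alpha/2})$ as $r\to1$. Almost surely on the event (c),*
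$$e_n(\hat\gamma_n)=O\big((K_n\log n/n)^{\alpha/(2\alpha+k)}\big).$$

*Proof:* The normal case is covered by the proof of Theorem 1(ii). In the other case, (2.2) and Lemma 1(i) give $\|T_\gamma h-h\|=O(w^\alpha)$. Take $w=(K_n\log n/n)^{1/(2\alpha+k)}$ in (3.1) and apply Theorem 1. Q.E.D.

With finite second moments $K_n$ is bounded. We then obtain the usual minimax order in the uniform metric, without knowledge of $\alpha$.

**3.2. *How many moments are needed?*** For $k=1$ we have $K_n=1$, so none are needed. In higher dimensions the critical order is $2(k-1)/(k+1)$, which is always below 2.

**Theorem 3:** *Let $k\ge2$ and let $h$ be uniformly continuous. If*
$$E\big(|x_1|^{k-1}\log^+|x_1|\big)^{2/(k+1)}<\infty,\tag{3.2}$$
*then $e_n(\hat\gamma_n)\to0$ a.s. Conversely, suppose that $k-1$ linearly independent linear combinations of the components of $x_1$ have finite variance and that (3.2) fails. Then, with probability one, $e_n(\gamma_n)\to0$ holds for no sequence $(\gamma_n)$, however it is chosen.*

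*Proof:* Lemma 1(i) shows that $\lambda_n$ is of the exact order of $n^{-1}\sum_{j\le n}|x_j|^2$, and that $K_n\le C\lambda_n^{(k-1)/2}$. Under the additional assumption of the converse, $V_n$ is bounded on a fixed subspace of dimension $k-1$. Its second largest eigenvalue is then bounded, and also $K_n\ge c\lambda_n^{(k-1)/2}$. Hence condition (c) follows from
$$A_n^{-1}\sum_{j\le n}|x_j|^2\to0,\qquad A_n=n(n/\log n)^{2/(k-1)},\tag{3.3}$$
and under the additional assumption the two are equivalent.

If $E|x_1|^2<\infty$, both (3.2) and (3.3) hold. Otherwise we use the theorem of Feller (1946): if the $Y_j$ are i.i.d., $E|Y_1|=\infty$ and $A_n/n$ is eventually increasing, then $\limsup|Y_1+\cdots+Y_n|/A_n$ is a.s. $0$ or $\infty$ according as $\sum_nP(|Y_1|\ge A_n)$ converges or diverges. For large $y$, the number of $n$ with $A_n\le y$ is of the exact order of $y^{(k-1)/(k+1)}(\log y)^{2/(k+1)}$. For $Y_j=|x_j|^2$ the series therefore converges exactly under (3.2). Theorem 2 completes the proof. Q.E.D.

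**3.3. *The integrated square error rule.*** Bierens works with a modified estimator $\check h_n(x|\gamma)$. It omits from (2.1) the terms for which $x_j$ shares a coordinate with $x$. His window width $\check\gamma_n$ minimizes
$$q_n(\gamma)=\int\check h_n(x|\gamma)^2\,dx-\frac2n\sum_{j=1}^n\check h_n(x_j|\gamma)$$
over an interval $[\xi_n,1]$. His proof requires finite second moments, $\xi_n\to0$ and $\sqrt n\,\xi_n^k\to\infty$. These imply the conditions of the next theorem.

**Theorem 4:** *Let $h$ be uniformly continuous. Let $\xi_n\in(0,1]$, possibly random, satisfy*
$$\xi_n^2\lambda_n\to0,\qquad n\xi_n^k|V_n|^{1/2}/\log n\to\infty\qquad\text{a.s.}\tag{3.4}$$
*Then $\|\check h_n(\cdot|\check\gamma_n)-h\|\to0$ a.s. The choice $\xi_n^k=\min\{1,(\log n)^2/(n|V_n|^{1/2})\}$ satisfies (3.4) if $k=1$, or if $E|x_1|^p<\infty$ for some $p>2(k-1)/(k+1)$.*

*Proof:* Appendix.

By Theorem 3, the strict inequality for $p$ cannot be relaxed when $k\ge2$.

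**3.4. *Kernel estimators without shrinkage.*** Consider $\phi_{\tau C_n}*P_n$ with $\tau>0$. For $C_n=I$ this is the ordinary normal kernel estimator, and for $C_n=V_n$ it is the sphered estimator of Fukunaga (1972). Define $\hat\tau_n$ by (2.4)–(2.6), with these estimators as candidates, with $\tau C_n$ in place of $H_\gamma$, and with $\tau,\tau'\in(0,1]$.

**Theorem 5:** *For every uniformly continuous density $h$ and $C_n=I$,*
$$\limsup_{n\to\infty}\frac{\|\phi_{\hat\tau_nI}*P_n-h\|}{\inf_{\tau>0}\|\phi_{\tau I}*P_n-h\|}\le3+2\kappa\qquad\text{a.s.}$$
*For $C_n=V_n$, Theorems 1(i), 2 and 3 hold with the best window taken over all $\tau>0$, and with no exception for normal densities.*

*Proof:* In the preceding proofs put $\rho=1$, $a=0$ and $T_\tau\mu=\phi_{\tau C_n}*\mu$, and let $w^2$ be the largest eigenvalue of $\tau C_n$. These operators commute, and Lemma 3 is unchanged. Lemma 2 holds for $H=\tau I$ by taking $U_j=I$ in its proof. In the proof of Lemma 1(ii) we now have $\rho_0=1$ and $\vartheta=0$, so non-normality is not used.

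The error tends to $\infty$ as $\tau\to0$ and to $M$ as $\tau\to\infty$. So a best window $\tau^*$ exists once the smallest error is below $M$. If that error tends to zero, then $\tau^*\to0$ by Lemma 1. The proofs of Theorems 1(i), 2 and 3 now apply as written. For $C_n=I$ we have $K_n=1$, so condition (c) always holds. Q.E.D.

## 4. AN EXAMPLE

Let $k\ge2$. Let the first component of $x_1$ have Student's distribution with $\nu$ degrees of freedom, and let the others be independent standard normal variables, independent of the first. Bierens' theorem covers $\nu>2$. By Theorem 3, the SMINK estimator with window (2.6) is a.s. uniformly consistent exactly when
$$\nu>\frac{2(k-1)}{k+1},$$
and otherwise no window is.

Take the Cauchy case $\nu=1$. For $k=2$, Feller's theorem gives $\lambda_n=o(n^{1+\varepsilon})$ for every $\varepsilon>0$. The Corollary with $\alpha=2$ then bounds the uniform error by $O(n^{-1/6+\varepsilon})$ a.s. For $k\ge3$ every choice of window fails, although the density is smooth and bounded. The same failure occurs for the sphered estimator. A few extreme observations stretch the kernel along the first axis. A window small enough for that axis then leaves too few observations under each kernel.

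## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line. In expressions of the form $C\varepsilon$ the constant does not depend on $\varepsilon$. We put $z_j=(1,x_j')'$ and $S_n=\sum_{j\le n}z_jz_j'$.

**Lemma A:** *Almost surely the following holds for all large $n$. Let $F=e^q1_E\le b$, where $q$ is a polynomial of degree at most two and $E$ is $\mathbb R^k$ or the complement of an open ball. Then*
$$\Big|\int F\,d(P_n-P)\Big|\le2t_n\Big(b\int F\,dP\Big)^{1/2}+bt_n^2 .\tag{A1}$$

*Proof:* We use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets $D$ with shatter coefficient $\mathcal S$, each of
$$\sup_D\frac{P(D)-P_n(D)}{\sqrt{P(D)}},\qquad\sup_D\frac{P_n(D)-P(D)}{\sqrt{P_n(D)}}$$
exceeds $2\{(\log\mathcal S(2n)+\log(4/\delta))/n\}^{1/2}$ with probability at most $\delta$.

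Take the class of intersections of two sets of the form $\{q\ge0\}$. By Sauer's lemma, $\mathcal S(2n)\le(2n+1)^{(k+1)(k+2)}$. Take $\delta=n^{-2}$, and note that $(k+1)(k+2)+2\le2(k+1)^2$. By the Borel–Cantelli lemma, eventually $|\sqrt{P_n(D)}-\sqrt{P(D)}|\le t_n$ for all $D$ in the class. Hence
$$|P_n(D)-P(D)|\le2t_n\sqrt{P(D)}+t_n^2 .$$
Apply this to $D=\{F\ge u\}$, integrate over $0<u\le b$, and use the Cauchy–Schwarz inequality. Q.E.D.

**Proof of Lemma 1:** (i) Let $B$ be a ball with $P(B)>0$. The matrix $E(z_1z_1'1\{x_1\in B\})$ is positive definite. By the strong law, $S_n/n\ge cI$ eventually. Evaluating this quadratic form at $(-u'\bar x,u')'$ gives
$$u'V_nu\ge c\{|u|^2+(u'\bar x)^2\},$$
from which all the assertions follow.

(ii) Lemma A with $b=1$ gives $\|\phi_I*T_\gamma(P_n-P)\|\le3t_n$. So it suffices to prove the first inequality. Fix a sample path on which (i) holds. Suppose that along some sequence of pairs $(n,\gamma)$ with $n\to\infty$,
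$$\|\phi_I*(T_\gamma h-h)\|/\min(1,w^2)\to0.\tag{A2}$$
Let $\chi$ be the characteristic function of $h$. By Scheffé's lemma $\phi_I*T_\gamma h\to\phi_I*h$ in $L_1$, so for every $t$,
$$\chi(\rho t)\exp(ia't-\tfrac12\gamma^2t'V_nt)\to\chi(t).$$
Since $\chi\ne0$ near the origin, $\gamma^2V_n$ is bounded. By (i), so is $a$. Along a subsequence $(\rho,a,\gamma^2V_n)\to(\rho_0,a_0,H_0)$, and
$$\chi(t)=\chi(\rho_0t)\exp(ia_0't-\tfrac12t'H_0t).$$
If $\rho_0<1$, iterating this identity shows that $h$ is normal. Hence $\rho_0=1$. It follows that $H_0=0$, that is, $w\to0$.

By (i) we may pass to a further subsequence along which
$$(1-\rho)/w^2\to\vartheta\ge0,\qquad a/w^2\to m,\qquad\gamma^2V_n/w^2\to\bar H.$$
The largest eigenvalue of $\bar H$ is 1. For $\psi=\phi_I(x-\cdot)$, Taylor's formula and bounded convergence give
$$w^{-2}\int\psi\,(T_\gamma h-h)\to\int\big\{(m-\vartheta y)'\nabla\psi(y)+\tfrac12\operatorname{tr}(\bar H\nabla^2\psi(y))\big\}h(y)\,dy .$$
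No moments are needed here, because $y'\nabla\psi(y)$ is bounded.

By (A2) the limit is zero for every $x$. A tempered distribution whose convolution with $\phi_I$ vanishes is itself zero. Taking Fourier transforms, we obtain, in the sense of distributions,
$$(im't-\tfrac12t'\bar Ht)\chi(t)=\vartheta\,t'\nabla\chi(t).$$
If $\vartheta=0$ this is impossible, since $\bar H\ne0$ and $\chi\ne0$ near the origin. If $\vartheta>0$, the continuous function
$$\zeta(t)=\chi(t)\exp\{-im't/\vartheta+t'\bar Ht/(4\vartheta)\}$$
satisfies $t'\nabla\zeta=0$. It is therefore constant along rays, and equal to $\zeta(0)=1$. Then $h$ is normal, a contradiction. Q.E.D.

**Proof of Lemma 2:** Put $b=\|\phi_H\|$. Further smoothing does not increase the supremum norm, so we may assume $b\ge n^{1/10}$. If $b>n$, then $bt_n^2\to\infty$, and (A1) gives the bound $2t_n\sqrt{bM}+bt_n^2\le\frac32bt_n^2$. From now on $n^{1/10}\le b\le n$. In this range $t_n\sqrt b\le Cs_n(b)$.

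*Step 1: Removing the distant observations.* Fix a small $\varepsilon>0$. Choose an open ball $B$ with $p=P(B)\ge1-\varepsilon$ and $h\le\varepsilon^2$ outside $B$. Let $P_B$ be the conditional distribution on $B$, and put
$$G_n=\sum_{i\le n,\ x_i\in B}(\delta_{x_i}-P_B).$$
Then $P_n-P$ is the sum of $G_n/n$, of $(P_n(B)-p)P_B$, and of its own restriction to the complement of $B$. Applying (A1) to the last two terms gives
$$\|\phi_H*(P_n-P)\|\le n^{-1}\|\phi_H*G_n\|+C\varepsilon s_n(b)+bt_n^2\tag{A3}$$
for all large $n$.

*Step 2: Freezing the shape of the kernel.* Let $\mathcal G$ be the $\sigma$-field generated by the variables $1\{x_i\notin B\}$ and $x_i1\{x_i\notin B\}$, $i\ge1$. Given $\mathcal G$, the observations in $B$ are i.i.d. with distribution $P_B$. Put
$$A=E(z_1z_1'1\{x_1\in B\}),\qquad W_n=nA+\sum_{i\le n,\ x_i\notin B}z_iz_i' .$$
The matrices $W_n$ are positive definite, increasing and $\mathcal G$-measurable. By the strong law, eventually
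$$(1-\varepsilon)W_n\le S_n\le(1+\varepsilon)W_n.$$

Define
$$\ell_i=1\{x_i\notin B\}\,z_i'W_i^{-1}z_i+\frac{k+1}{i},\qquad L_n=\sum_{i\le n}\ell_i .$$
The matrix $W_n$ is symmetric in the first $n$ observations, and $\operatorname{tr}(W_n^{-1}(W_n-nA))\le k+1$. Hence $E\ell_n\le2(k+1)/n$. Markov's inequality along $n=2^i$ and the Borel–Cantelli lemma give $L_n=O((\log n)^{5/2})$ a.s.

Divide the positive integers into the blocks $I_j=\{n:j\varepsilon\le L_n<(j+1)\varepsilon\}$. These are finite and $\mathcal G$-measurable, and we ignore the empty ones. Let $m_j$ be the first element of $I_j$. Then $m_j\ge\exp(j^{1/3})$ for large $j$, so that a.s.
$$\sum_jm_j^{-c}<\infty\qquad\text{for every }c>0.\tag{A4}$$

Let $n\in I_j$ and $m=m_j$. Since $W_n\ge nA$, and $W_n\ge W_i$ for $i\le n$, both $(n-m)/n$ and $\operatorname{tr}(W_n^{-1}(W_n-W_m))$ are at most $\ell_{m+1}+\cdots+\ell_n<\varepsilon$. Thus
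$$m\ge(1-\varepsilon)n,\qquad(1-\varepsilon)W_n\le W_m\le W_n .$$

For a positive definite matrix $W$ of order $k+1$, define $W^\circ$ by $u'W^\circ u=\min_{r\in\mathbb R}(r,u')W(r,u')'$. This operation is monotone and homogeneous, and $V_n=S_n^\circ/n$. The $\mathcal G$-measurable matrices $U_j=W_{m_j}^\circ/m_j$ therefore satisfy
$$(1-C\varepsilon)U_j\le V_n\le(1+C\varepsilon)U_j\qquad(n\in I_j)\tag{A5}$$
for all large $j$.

*Step 3: A maximal inequality.* Condition on $\mathcal G$, fix $j$, and write $m=m_j$. Consider the matrices $H'=(1+\varepsilon)^lU_j$, $l\in\mathbb Z$, for which $b'=\|\phi_{H'}\|$ lies in $[m^{1/11},m^2]$. There are $O(\log m)$ of them. Fix one.

At the end of the block, $\phi_{H'}*G_n(x)$ is a sum of at most $m/(1-\varepsilon)$ independent centred terms, each bounded by $b'$. Since $\int\phi_{H'}^2=2^{-k/2}b'$, its variance $v(x)$ satisfies
$$v(x)\le v:=\frac{2^{-k/2}Mb'm}{(1-\varepsilon)^2},\qquad\int v(x)\,dx\le\frac vM .$$
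Put
$$y=(1+2\varepsilon)\log b',\qquad\theta=\Big(\frac{b'}3+\sqrt{\frac v{2y}}\Big)^{-1},\qquad\Psi=\frac{\theta^2}{2(1-\theta b'/3)},$$
and
$$Z_n=\int\{\cosh(\theta\,\phi_{H'}*G_n(x))-1\}\,dx .$$
The sequence $Z_n$ is a nonnegative submartingale. At the end of the block, Bernstein's bound for the moment generating function shows that the integrand has expectation at most
$$e^{v(x)\Psi}-1\le\frac{v(x)}{v}\,e^{v\Psi}.$$
By Doob's inequality,
$$\max_{n\in I_j}Z_n\le b'^{\,\varepsilon}e^{v\Psi}/M\tag{A6}$$
except with conditional probability at most $b'^{-\varepsilon}\le m^{-\varepsilon/11}$. By (A4) and the Borel–Cantelli lemma, a.s. (A6) holds for all large $j$ and all the matrices $H'$ under consideration.

*Step 4: Conclusion.* Let $n\in I_j$ and $H=\tau V_n$. By (A5), one of the matrices $H'$ satisfies $(1+\varepsilon)H'\le H\le(1+C\varepsilon)H'$. In particular $b\le b'\le(1+C\varepsilon)b$. Since $\phi_H=\phi_{H-H'}*\phi_{H'}$, Jensen's inequality gives
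$$\cosh(\theta\|\phi_H*G_n\|)-1\le\|\phi_{H-H'}\|\,Z_n\le\varepsilon^{-k/2}b'Z_n .$$
Together with (A6), this yields for large $j$
$$\|\phi_H*G_n\|\le\frac{v\Psi+y}{\theta}=\sqrt{2vy}+\frac{b'y}3\le(1+C\varepsilon)\,n\,s_n(b)+b\log n .$$
Insert this in (A3), note that $\log n/n\le t_n^2/2$, and take $\varepsilon$ small. Q.E.D.

**Proof of Lemma 3:** Fix a small $\varepsilon>0$. Choose a ball $U$ of radius $r$ such that $h\ge(1-\varepsilon)M$ on the concentric ball of radius $2r$. The number $\eta<\frac13$ will be chosen small in terms of $\varepsilon$, $r$, $M$ and $k$.

*Step 1: Reduction to non-random parameters.* Given $H$, let $u\ge0$ be the smallest number for which $b_1=\|\phi_{H+uI}\|$ satisfies $s_n(b_1)\le\eta$. For large $n$,
$$s_n(b_1)=\min\{s_n(\|\phi_H\|),\eta\},\qquad n^{1/10}\le b_1\le n,\qquad u\le b_1^{-2/k}.$$
Put $H'=(1+\varepsilon)(H+uI)$, $G=H'-H$ and $b'=\|\phi_{H'}\|$. Then $s_n(b')\ge(1-C\varepsilon)s_n(b_1)$, and for large $n$,
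$$n^{-3}I\le G\le H'\le2\eta I,\qquad n^{1/11}\le b'\le n,\qquad s_n(b')\le\eta.\tag{A7}$$
The lower eigenvalue bound holds because $H+uI\le I$ has determinant at least $cn^{-2}$, and $G\ge\varepsilon(H+uI)$.

Convolving with $\phi_G$, we see that the norm in the lemma is at least
$$\Delta=\sup_{y\in U}|\phi_{H'}*P_n(y)-g(y)|,\qquad g(y)=\int\phi_G\big(y-(x-a)/\rho\big)h(x)\,dx .$$
For $y\in U$, the derivatives of both functions with respect to $(H',G,\rho,a)$ are bounded by a fixed power of $n$, whatever the sample. For the derivative in $\rho$ we use $|(x-a)/\rho|\le|y|+|y-(x-a)/\rho|$.

Hence there is a non-random set of at most $n^C$ admissible parameter values that approximates $\Delta$ and $s_n(b')$ to within $1/n=o(s_n(b'))$. By the Borel–Cantelli lemma, it suffices to show for each fixed value satisfying (A7), uniformly for large $n$, that
$$P\{\Delta<(1-6\varepsilon)s_n(b')\}\le\exp(-n^{\varepsilon/30}).\tag{A8}$$

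*Step 2: Independent cells.* Let $\psi$ be $\phi_{H'}$ truncated to the ellipsoid $x'H'^{-1}x\le(\log n)^2$. The truncation changes $\phi_{H'}*P_n$ by less than $1/n$.

Take the lattice through the centre of $U$ whose spacing along each eigenvector of $H'$ is $3\log n$ times the square root of the eigenvalue. It has at least $cb'/(\log n)^k$ points $y_l$ in $U$, and the functions $\psi(y_l-\cdot)$ have disjoint supports.

Replace the sample by a Poisson process with intensity $nh$. This process has exactly $n$ points with probability at least $1/(e\sqrt n)$. So the probability of an event for the sample is at most $e\sqrt n$ times its probability for the process. For the process, the sums $Y_l=\sum_i\psi(y_l-x_i)$ are independent. If $\eta$ is small and $n$ is large, their variances $v_l=n\int\psi(y_l-x)^2h(x)\,dx$ satisfy
$$(1-2\varepsilon)\,2^{-k/2}Mb'n\le v_l\le2^{-k/2}Mb'n .$$

*Step 3: A deviation in one cell.* Fix $l$ and write $v=v_l$. Let $D=\pm(Y_l-EY_l)$, where the sign is that of $EY_l-ng(y_l)$, and is positive if this difference vanishes. Then $|Y_l-ng(y_l)|\ge D$.

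The cumulant generating function $\Lambda$ of $D$ satisfies
$$\Lambda''(u)=n\int\psi(y_l-x)^2e^{\pm u\psi(y_l-x)}h(x)\,dx .$$
Put $\theta=(1-\varepsilon)(2\log b'/v)^{1/2}$. Then $\theta b'\le Cs_n(b')\le C\eta$. For small $\eta$ we therefore have
$$(1-\varepsilon)v\le\Lambda''(u)\le(1+\varepsilon)v\qquad(0\le u\le\theta).$$

Under the distribution tilted by $e^{\theta D-\Lambda(\theta)}$, Chebyshev's inequality shows that $|D-\Lambda'(\theta)|\le2\sqrt v$ with probability at least $\frac12$. Moreover,
$$\theta\Lambda'(\theta)-\Lambda(\theta)=\int_0^\theta u\Lambda''(u)\,du\le(1-\varepsilon)\log b' .$$
Undoing the tilt gives, for large $n$,
$$P\{D\ge\Lambda'(\theta)-2\sqrt v\}\ge\tfrac12\exp\big\{-(1-\varepsilon)\log b'-2\sqrt{2\log b'}\big\}\ge b'^{-1+\varepsilon/2}.$$
Also, for large $n$,
$$\Lambda'(\theta)-2\sqrt v\ge(1-\varepsilon)\theta v-2\sqrt v\ge(1-5\varepsilon)\,n\,s_n(b').$$

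By independence, the probability that no cell shows such a deviation is at most $\exp\{-cb'^{\,\varepsilon/2}/(\log n)^k\}$. Since $b'\ge n^{1/11}$, multiplication by $e\sqrt n$ gives (A8). Taking $\varepsilon$ small in terms of $\delta$ completes the proof. Q.E.D.

**Proof of Theorem 4:** All remainder terms below are uniform in $\gamma\in[\xi_n,1]$. Put $\bar b=\|\phi_{\gamma^2V_n}\|$. By (3.4), $\bar bt_n^2\to0$.

Almost surely no two observations share a coordinate. So at most $k$ terms are omitted from (2.1) at any $x$, and $\|\check h_n-\tilde h_n\|\le k\bar b/n\to0$.

Next, $\|T_\gamma h\|\le\min(\rho^{-k}M,\bar b)$. This is bounded, because $V_n\ge cI$ and one of $\rho^2,\gamma^2$ is at least $\frac12$. Lemma A therefore gives
$$\|\check h_n(\cdot|\gamma)-T_\gamma h\|\to0,\qquad\|\phi_{\gamma^2V_n}*(P_n-P)\|\to0.\tag{A9}$$
The second relation implies
$$\int T_\gamma h\,d(P_n-P)=\int\big(\phi_{\gamma^2V_n}*(P_n-P)\big)(\rho y+a)\,h(y)\,dy\to0 .$$
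Consequently
$$q_n(\gamma)=\int(T_\gamma h-h)^2-\int h^2+o(1).$$

At $\gamma=\xi_n$ the first integral tends to zero, by (3.1) and (3.4). Hence it also tends to zero at $\gamma=\check\gamma_n$. By the Cauchy–Schwarz inequality, $\|\phi_I*(T_{\check\gamma_n}h-h)\|\to0$.

If $h$ is not normal, Lemma 1(ii) now gives $\check\gamma_n^2\lambda_n\to0$, so that $\|T_{\check\gamma_n}h-h\|\to0$. If $h$ is the $N(\mu,V)$ density, then $T_\gamma h$ is normal with mean $\rho\mu+(1-\rho)\bar x$ and variance matrix $\rho^2V+\gamma^2V_n$. It then converges uniformly to $h$, uniformly in $\gamma$. In both cases (A9) proves the first assertion.

For the proposed $\xi_n$, the second condition in (3.4) follows from $V_n\ge cI$. The first follows from $K_n(\log n)^2/n\to0$, which is trivial for $k=1$. For $k\ge2$ we may assume $p<2$. Feller's theorem with $A_n=n^{2/p}$, or the strong law if $E|x_1|^2<\infty$, gives $\lambda_n=o(n^{2/p-1})$. Hence $K_n=o(n^{(k-1)(1/p-1/2)})$. The exponent is less than 1 precisely when $p>2(k-1)/(k+1)$. Q.E.D.
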